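\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\khat}{\widehat{k}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\knorm}{\|k\|_{C^{p+1,p+1}}}

\title{An Elementary Convergence Proof for\\ Probabilistic Meshless Methods on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a probabilistic meshless method is run on a point cloud sampled from a manifold, its Gram matrix is assembled from an approximate kernel and a finite difference operator. Pavesi, Jaquier and Candelieri proved that this matrix converges uniformly, at an explicit rate, for a suitable stencil radius. Their proof takes the stability of the stencils from the theory of norming sets, which rests on Markov's inequality, a cone condition and the Hahn--Banach theorem. In this paper, we prove the same theorem without any of these tools. We start from a finite difference formula on a grid and move its weights onto the nodes by means of one binomial identity. Each move shrinks the total weight left off the nodes by a fixed factor, so that the stencil is the sum of a geometric series. The argument is self-contained, gives the same rates, and covers a larger range of radii.
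\end{abstract}

\noindent\textbf{Keywords:} Probabilistic numerics, generalized finite differences, local polynomial reproduction, point clouds, balayage

\section{Introduction}

A linear partial differential equation $\Lop u=f$ can be treated as a problem of inference, in which $u$ is a Gaussian process with covariance kernel $k$ and the data are finitely many values of $f$. This is the probabilistic meshless method (PMM) of~\citet{cockayne}. Its central object is the Gram matrix, whose entries are values of $\Lop_x\Lop_yk$.

\citet{pavesi} analyse PMMs on a closed manifold represented by a point cloud. They replace $k$ by a graph kernel~\citep{dunson,fichera}, whose error at the nodes is $\eta_N$. They replace the operator $\Lop$, of order $l$, by stencils of radius $\varrho_N$ which are exact on polynomials of degree $p$. Their main result, Theorem~2 of that paper, bounds the error in every entry of the Gram matrix by
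\[
   C\bigl(\varrho_N^{\,p+1-l}+\eta_N\,\varrho_N^{-2l}\bigr).
\]
The difficulty is to show that exact stencils with $\ell^1$ norm $O(\varrho_N^{-l})$ exist once $\varrho_N$ exceeds an explicit multiple of the fill distance. This multiple is of order $p^2$ and, apart from the distortion of the charts, does not depend on the dimension.

Several approaches to stable stencils are known. One can perturb a fixed unisolvent configuration, as in~\citet{duchon}. This is quick, but it needs an unspecified multiple of the fill distance, and hence does not give the theorem on its stated range. For random nodes, one can estimate the local moment matrices~\citep{tapiro}, which gives bounds holding with high probability. The standard way to obtain an explicit deterministic range is the method of norming sets~\citep{jetter,wendland}, developed for manifolds by~\citet{hangelbroek}. A cone is placed at a point where a polynomial is largest, and a node is found inside it. Markov's inequality shows that the polynomial is still large at this node, and the Hahn--Banach theorem converts the resulting inequality into weights. \citet{davydov} describe the same duality for stencils of minimal norm. The proof of~\citet{pavesi}, which is the only proof of their theorem that we know of, follows this route. It transfers the fill distance to a coordinate ball, treating points near the boundary separately, and then quotes \citet[Theorem~3.4 and Corollary~3.11]{wendland}.

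Our proof departs from this route in two ways. First, the geometry reduces to one observation: if the stencil ball is shrunk towards any of its points by the factor $1/(4p^2)$, it still contains a node. This replaces both the cones and the treatment of the boundary. Second, we construct the weights directly. An identity in one variable expresses the value of a polynomial at any point of the ball through its value at a node and its values at $p$ further points, the latter carrying a total weight smaller than one. Iterating the identity replaces both Markov's inequality and duality. Besides Lagrange interpolation and Taylor's formula, we only need that the $n$-th difference of a polynomial of degree less than $n$ is zero.

The individual devices have classical origins. Moving a measure onto a prescribed set without changing its action on a space of functions is balayage in the sense of Beurling~\citep[see][]{landau,shapiro}, and our iteration is the successive approximation familiar from the open mapping theorem. Restriction to a segment is the usual way to obtain multivariate polynomial inequalities~\citep{wilhelmsen,wendland}. Deriving such inequalities from interpolation identities goes back to~\citet{riesz}; see also~\citet{mohapatra}. What we add is the choice of identity and its combination with the shrinking of the ball. Once the stencils are available, we conclude with the standard Taylor estimate~\citep[Section~2]{davydov} and the error splitting of~\citet{pavesi}, and we claim no new idea for that part.

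Section~\ref{sec:background} fixes the notation for the Gram matrix and the stencils. Section~\ref{sec:main} lists the assumptions and states the theorem, and Section~\ref{sec:conclusions} discusses its scope. Appendix~\ref{app:proof} contains the complete proof.

\section{Background}\label{sec:background}

We describe the exact Gram matrix first and its discretization afterwards. The definitions are those of \citet[Section~3.2 and Appendix~B]{pavesi}, except that we admit more radii.

\subsection{Probabilistic meshless methods}

Let $M$ be a smooth closed Riemannian manifold of dimension $d\ge1$, with geodesic distance $d_g$ and injectivity radius $\iota$. Each tangent space is identified with $\R^d$ through an orthonormal basis. We consider an operator
\[
   (\Lop u)(x)=\sum_{|\beta|\le l}a_\beta(x)\,\partial^\beta(u\circ\exp_x)(0)
\]
and a set of nodes $X_N=\{x_1,\dots,x_N\}\subset M$. Under a prior with kernel $k$, the covariance of the values of $\Lop u$ at the nodes is the Gram matrix
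\[
   K_{ij}:=(\Lop_x\Lop_yk)(x_i,x_j).
\]
The smoothness of the kernel is measured by
\[
   \knorm:=\max_{|\gamma|,|\gamma'|\le p+1}\ \sup_{x,x'\in M}\ \sup_{|z|,|z'|\le\iota/2}
   \bigl|\partial_z^{\gamma}\partial_{z'}^{\gamma'}k(\exp_xz,\exp_{x'}z')\bigr|.
\]
As usual, finiteness of this norm includes the existence and continuity of the derivatives involved.

\subsection{Stencils with a free radius}

Let $h_N:=\max_{x\in M}\min_jd_g(x,x_j)>0$ be the fill distance. We write $B(x,r)$ for the open geodesic ball and $\xi_i:=\exp_{x_i}^{-1}$ for the normal chart at $x_i$. By compactness, there is a constant $C_\iota\ge1$, depending only on $M$, such that
\begin{equation}\label{eq:chart}
   |\xi_i(x)|=d_g(x_i,x),\qquad |\xi_i(x)-\xi_i(x')|\le C_\iota\,d_g(x,x')
   \qquad\text{for }x,x'\in B(x_i,\iota/2).
\end{equation}
The two-sided distortion constant of~\citet{pavesi} is one valid choice.

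Fix a degree $p\ge1$, and let $\Pi_p$ be the space of polynomials on $\R^d$ of degree at most $p$. In the chart $\xi_i$, evaluating $\Lop$ at $x_i$ is the functional
\[
   D_if:=\sum_{|\beta|\le l}a_\beta(x_i)\,\partial^\beta f(0).
\]
An \emph{exact stencil} of radius $\varrho_N$ at $x_i$ is a vector $c_i\in\R^N$, with $c_{ir}=0$ unless $x_r\in B(x_i,\varrho_N)$, such that
\begin{equation}\label{eq:exact}
   \sum_{x_r\in B(x_i,\varrho_N)}c_{ir}\,q\bigl(\xi_i(x_r)\bigr)=D_iq\qquad\text{for all }q\in\Pi_p.
\end{equation}
The $i$-th row of the matrix $L^{\varrho_N}$ is any exact stencil at $x_i$ with least $\ell^1$ norm. Given an approximation $\khat\in\R^{N\times N}$ of the kernel at the nodes, the discrete Gram matrix and the kernel error are
\[
   \Khat:=L^{\varrho_N}\,\khat\,(L^{\varrho_N})^\top,\qquad
   \eta_N:=\max_{r,s}\bigl|\khat_{rs}-k(x_r,x_s)\bigr|.
\]
We call the radius \emph{admissible} if
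\begin{equation}\label{eq:adm}
   4p^2C_\iota h_N<\varrho_N\le\min\{1,\iota/2\}.
\end{equation}
\citet{pavesi} impose the same upper bound together with $\varrho_N\ge4(2+\sqrt3)p^2C_\iota h_N$. Every radius allowed by them therefore satisfies~\eqref{eq:adm}.

\section{Convergence of the Gram matrix}\label{sec:main}

We work under the four hypotheses of~\citet{pavesi}. Limits of random quantities are understood in probability.

\begin{assumption}[Geometry and sampling]\label{ass:geom}
The nodes are drawn independently from a smooth, strictly positive density on the smooth closed manifold $M$.
\end{assumption}

\begin{assumption}[Operator]\label{ass:op}
We have $p\ge l$, and the coefficients $a_\beta$ belong to $C^{p+1}(M)$. We write $A_\infty:=\max_\beta\|a_\beta\|_{L^\infty}$ and $C_{\Lop}:=\binom{l+d}{d}A_\infty$.
\end{assumption}

\begin{assumption}[Prior]\label{ass:prior}
The kernel satisfies $\knorm<\infty$ and has the expansion $k(x,y)=\sum_n\Phi(\kappa^2+\lambda_n)\phi_n(x)\phi_n(y)$ in the orthonormal eigenpairs of $-\Delta_M$. Here $\kappa>0$, and $\Phi$ is positive and decreasing, with $\Phi(\lambda)\asymp\lambda^{-\mathfrak s}$ for some $\mathfrak s>p+1+d$.
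\end{assumption}

\begin{assumption}[Graph kernel]\label{ass:graph}
The matrix $\khat$ is the graph approximation of $k$, and its error satisfies $\eta_N\to0$ and $h_N^{\,p+1+l}/\eta_N\to0$.
\end{assumption}

Only part of these hypotheses is used. The error bound needs $p\ge l$ and the finiteness of $A_\infty$ and $\knorm$, and it holds for any set of nodes and any matrix $\khat$. The two limits in Assumption~\ref{ass:graph} serve to make the best radius admissible.

\begin{theorem}[Uniform convergence of the Gram matrix]\label{thm:main}
Let Assumptions~\ref{ass:geom}--\ref{ass:graph} hold.
\begin{enumerate}
\item Whenever $\varrho_N$ is admissible, the matrix $L^{\varrho_N}$ exists and
\begin{equation}\label{eq:rate}
   \max_{i,j}\bigl|\Khat_{ij}-K_{ij}\bigr|\le C\Bigl(\varrho_N^{\,p+1-l}+\frac{\eta_N}{\varrho_N^{2l}}\Bigr),
\end{equation}
where $C$ depends only on $p$, $d$, $l$, $A_\infty$ and $\knorm$.
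\item Suppose that $\varrho_N$ is admissible with probability tending to one, that $\varrho_N\to0$ and that $\eta_N/\varrho_N^{2l}\to0$. Then \eqref{eq:rate} holds with probability tending to one, and its right hand side tends to zero.
\item The order of the bound~\eqref{eq:rate} is smallest for $\varrho_N\asymp\eta_N^{1/(p+1+l)}$. With probability tending to one, such a radius is admissible and
\begin{equation}\label{eq:opt}
   \max_{i,j}\bigl|\Khat_{ij}-K_{ij}\bigr|\le C'\,\eta_N^{\frac{p+1-l}{p+1+l}},
\end{equation}
where $C'$ does not depend on $N$.
\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:proof}. The mechanism is already visible for $p=2$. Every quadratic polynomial $g$ satisfies the Romberg extrapolation formula
\[
   g(0)=\tfrac{64}{45}\,g\bigl(\tfrac1{16}\bigr)-\tfrac49\,g\bigl(\tfrac14\bigr)+\tfrac1{45}\,g(1).
\]
By admissibility, each point of the stencil ball is the start of a segment inside the ball which meets a node at one sixteenth of its length. A unit weight at that point can thus be exchanged for a weight at the node and two other weights, of total size $\frac49+\frac1{45}<1$. These two are exchanged in the same way, and so on. In the limit, all the weight sits on the nodes, and its size has grown by a bounded factor.

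\section{Conclusions}\label{sec:conclusions}

We have derived the uniform convergence of the discrete Gram matrix from a binomial identity, a geometric series and Taylor's formula. No result on norming sets is needed, and the lower limit for the radius is smaller than that of~\citet{pavesi} by the factor $2+\sqrt3$.

Two limitations of the original theorem remain. First, the stencils are defined in exact normal coordinates, so that errors in estimated charts are not accounted for. Second, the radius in Theorem~\ref{thm:main} is optimal in the sense that it minimizes the upper bound, and no lower bound on the error itself is asserted.

\appendix

\section{Stable stencils and the Gram matrix error}\label{app:proof}

We abbreviate $\varrho:=\varrho_N$ and set
\[
   \Ball:=\{z\in\R^d:|z|<\varrho\},\qquad t:=\frac1{4p^2},\qquad \theta:=\frac{2p}{2p+1}<1.
\]
The first lemma extends the extrapolation formula of Section~\ref{sec:main} to every degree.

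\begin{lemma}\label{lem:identity}
There are numbers $b_0,\dots,b_p$, with $|b_0|\le1+\theta$ and $\sum_{m=1}^p|b_m|\le\theta$, such that every univariate polynomial $g$ of degree at most $p$ satisfies
\[
   g(0)=b_0\,g(t)+\sum_{m=1}^pb_m\,g(m^2/p^2).
\]
\end{lemma}

\begin{proof}
The quotient
\[
   G(x):=\frac{g(x^2/p^2)-g(t)}{4x^2-1}
\]
is an even polynomial of degree less than $2p$, because its numerator vanishes at $x=\pm\frac12$. Its $2p$-th difference $\sum_{m=-p}^p(-1)^m\binom{2p}{p+m}G(m)$ is therefore zero. Since $G(0)=g(t)-g(0)$, this reads
\[
   g(0)-g(t)=\sum_{m=1}^pb_m\bigl(g(m^2/p^2)-g(t)\bigr),
   \qquad b_m:=\frac{2(-1)^m}{4m^2-1}\binom{2p}{p+m}\Big/\binom{2p}{p}.
\]
The central binomial coefficient is the largest one, so
\[
   \sum_{m=1}^p|b_m|\le\sum_{m=1}^p\Bigl(\frac1{2m-1}-\frac1{2m+1}\Bigr)=\theta .
\]
The claim follows with $b_0:=1-\sum_{m=1}^pb_m$.
\end{proof}

The second lemma uses this identity to move a grid formula onto the nodes. By a \emph{formula} we mean a finite combination $\nu=\sum_z\alpha_z\delta_z$ of evaluations at points $z\in\Ball$, and we write $\|\nu\|_1:=\sum_z|\alpha_z|$.

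\begin{lemma}\label{lem:stencil}
If $\varrho$ is admissible, then every node $x_i$ has an exact stencil with $\|c_i\|_1\le C_1\varrho^{-l}$, where $C_1$ depends only on $p$, $d$, $l$ and $A_\infty$.
\end{lemma}

\begin{proof}
Let $Y:=\xi_i\bigl(X_N\cap B(x_i,\varrho)\bigr)\subset\Ball$.

\medskip\noindent\emph{Step 1: a formula on a grid.}
Fix a product grid with $p+1$ points in each direction inside the open unit ball, and let $\ell_v$ be the product Lagrange polynomial of the grid point $v$. Every $q\in\Pi_p$ satisfies $q(z)=\sum_vq(\varrho v)\,\ell_v(z/\varrho)$. Applying $D_i$ gives a formula $\nu_0$ with $\nu_0(q)=D_iq$ on $\Pi_p$. Since $\varrho\le1$,
\[
   \|\nu_0\|_1\le\Gamma A_\infty\,\varrho^{-l},\qquad
   \Gamma:=\sum_v\sum_{|\beta|\le l}|\partial^\beta\ell_v(0)|.
\]

\medskip\noindent\emph{Step 2: moving one weight.}
Let $z\in\Ball$, and choose a node $x_r$ within distance $h_N$ of $\exp_{x_i}\bigl((1-t)z\bigr)$. By~\eqref{eq:adm}, we have $h_N\le C_\iota h_N<t\varrho$. Hence $d_g(x_i,x_r)\le(1-t)|z|+h_N<\varrho$, so that $y:=\xi_i(x_r)$ belongs to $Y$, and \eqref{eq:chart} gives $|y-(1-t)z|<t\varrho$. In other words,
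\[
   y=(1-t)z+tw\qquad\text{for some }w\in\Ball.
\]
Lemma~\ref{lem:identity}, applied to $g(\tau):=q\bigl((1-\tau)z+\tau w\bigr)$, yields
\begin{equation}\label{eq:move}
   q(z)=b_0\,q(y)+\sum_{m=1}^pb_m\,q(z_m)\qquad\text{for all }q\in\Pi_p,
\end{equation}
where the points $z_m:=z+(m^2/p^2)(w-z)$ lie in $\Ball$ by convexity. The points $y$ and $z_m$ do not depend on $q$.

\medskip\noindent\emph{Step 3: iteration.}
Given $\nu_n$, apply~\eqref{eq:move} at each of its points. This produces a formula $\sigma_n$ supported on $Y$ and a formula $\nu_{n+1}$ such that
\[
   \nu_n=\sigma_n+\nu_{n+1}\ \text{ on }\Pi_p,\qquad
   \|\sigma_n\|_1\le(1+\theta)\|\nu_n\|_1,\qquad
   \|\nu_{n+1}\|_1\le\theta\|\nu_n\|_1.
\]
Thus $\|\nu_n\|_1\le\theta^n\|\nu_0\|_1$, and $\nu_n(q)\to0$ for every $q\in\Pi_p$, since $q$ is bounded on $\Ball$. The series $\sigma:=\sum_{n\ge0}\sigma_n$ therefore converges to a formula on the finite set $Y$, with $\sigma=\nu_0=D_i$ on $\Pi_p$ and
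\[
   \|\sigma\|_1\le\frac{1+\theta}{1-\theta}\,\|\nu_0\|_1\le(4p+1)\,\Gamma A_\infty\,\varrho^{-l}.
\]
Its coefficients are the required stencil, with $C_1:=(4p+1)\Gamma A_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varrho$ be admissible. By Lemma~\ref{lem:stencil}, the exact stencils at $x_i$ form a nonempty affine subspace of $\R^N$. A stencil $c_i$ of least $\ell^1$ norm thus exists, and it satisfies $\|c_i\|_1\le C_1\varrho^{-l}$. Write $L_if:=\sum_rc_{ir}f(\xi_i(x_r))$, summing over the nodes in $B(x_i,\varrho)$. We measure functions on $\Ball$ by $\|f\|:=\max_{|\gamma|\le p+1}\sup_{\Ball}|\partial^\gamma f|$ and functionals by the dual norm, so that $\|D_i\|\le C_{\Lop}$.

Let $q$ be the Taylor polynomial of degree $p$ of $f$ at $0$. Then $D_if=D_iq=L_iq$, by $p\ge l$ and~\eqref{eq:exact}, so $(L_i-D_i)f=L_i(f-q)$. Taylor's formula gives $|f-q|\le(d\varrho)^{p+1}\|f\|/(p+1)!$ on $\Ball$. With $C_2:=C_1d^{\,p+1}/(p+1)!$, and using $\varrho\le1$, we obtain
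\begin{equation}\label{eq:consistency}
   \|L_i-D_i\|\le C_2\,\varrho^{\,p+1-l},\qquad \|L_i\|\le C_{\Lop}+C_2.
\end{equation}

Now fix $i,j$ and put $F(z,z'):=k(\exp_{x_i}z,\exp_{x_j}z')$. If $\lambda$ and $\mu$ are finite combinations of point evaluations of derivatives of order at most $l$, let $\lambda\otimes\mu$ apply $\lambda$ in $z$ and $\mu$ in $z'$. Derivatives in $z$ commute with $\mu$, so the function $z\mapsto\mu\bigl(F(z,\cdot)\bigr)$ has norm at most $\|\mu\|\,\knorm$. Hence $|(\lambda\otimes\mu)F|\le\|\lambda\|\,\|\mu\|\,\knorm$. Since $K_{ij}=(D_i\otimes D_j)F$,
\[
   \Khat_{ij}-K_{ij}
   =\sum_{r,s}c_{ir}c_{js}\bigl(\khat_{rs}-k(x_r,x_s)\bigr)
   +\bigl((L_i-D_i)\otimes L_j\bigr)F+\bigl(D_i\otimes(L_j-D_j)\bigr)F.
\]
The first term is at most $\|c_i\|_1\|c_j\|_1\eta_N$ in absolute value, and the other two are controlled by~\eqref{eq:consistency}. Therefore
\[
   \bigl|\Khat_{ij}-K_{ij}\bigr|\le C_1^2\,\frac{\eta_N}{\varrho^{2l}}+C_2\,(2C_{\Lop}+C_2)\,\knorm\,\varrho^{\,p+1-l}.
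\]
This proves the first claim, and the second is an immediate consequence.

For the third claim, let $\varrho_*:=\eta_N^{1/(p+1+l)}$. At $\varrho=\varrho_*$, both terms in the bracket of~\eqref{eq:rate} equal $\eta_N^{(p+1-l)/(p+1+l)}$. The first term is at least this large for $\varrho\ge\varrho_*$, and so is the second for $\varrho\le\varrho_*$, so no radius gives a bound of smaller order. If $\varrho_N\asymp\varrho_*$, Assumption~\ref{ass:graph} gives
\[
   \varrho_N\to0,\qquad \frac{h_N}{\varrho_N}\asymp\Bigl(\frac{h_N^{\,p+1+l}}{\eta_N}\Bigr)^{\frac1{p+1+l}}\to0.
\]
Thus \eqref{eq:adm} holds with probability tending to one, and on that event \eqref{eq:rate} gives~\eqref{eq:opt}.
\end{proof}

\end{document}
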